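\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Lip}{\mathrm{Lip}\,}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\LARGE\bf Crossing the Phase Transition of Matrix Completion on Non-Uniform Data by Learning a Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}

Liu and Li observed that nuclear norm minimization deteriorates when the columns of a low-rank matrix are spread unevenly over their subspace. They also observed that it helps to solve a second convex program, with the first solution as a dictionary. We put both observations on an exact footing when the rank is proportional to the dimensions. The data may consist of several groups of points with different covariances, for example a union of subspaces. First, we determine the sampling rate at which the nuclear norm, with or without a well-conditioned dictionary, passes from constant relative error to exact recovery. This rate depends on the geometry of the data and can be far above the known threshold for Gaussian measurements. Second, we prove that the rate is not a barrier. For every geometry in our model whose threshold is bounded away from one, a dictionary learnt from the incomplete matrix gives exact recovery a constant distance below the threshold of the nuclear norm. The main tool is a comparison between random entries and Gaussian noise that remains valid for objectives learnt from part of the sample.

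\section{Introduction}
The trajectories of several moving objects form a matrix of low rank, and occlusion hides many of its entries. Tasks of this kind lead to the following question.

\begin{problem}[Sampling Threshold]\label{pb}
Each entry of a low-rank matrix $L_0\in\R^{m\times n}$ is revealed independently with probability $p$, and $\Omega$ is the set of revealed positions. Given the way the columns of $L_0$ are distributed over their subspace, what is the smallest $p$ at which a convex program recovers $L_0$?
\end{problem}

The standard program is that of Cand\`es and Recht~\cite{CR}, which Liu and Li~\cite{LL} call CONO:
\begin{equation}\label{eq:cono}
\min_L\|L\|_*\quad\textrm{s.t.}\quad\cP_\Omega(L-L_0)=0.
\end{equation}
Liu and Li argued that rank alone does not decide its success. On \emph{non-uniform data}, such as points drawn from several small subspaces, the row space becomes coherent and CONO degrades. Their remedy is Low-Rank Factor Decomposition (LRFD), which takes a dictionary $A$ and returns $AZ^*$, where $Z^*$ solves
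\begin{equation}\label{eq:lrfd}
\min_Z\|Z\|_*\quad\textrm{s.t.}\quad\cP_\Omega(AZ-L_0)=0.
\end{equation}
They built $A$ from the output of CONO and found a larger region of success in experiments. Their theorems, however, need a low-rank dictionary whose range already contains the columns of $L_0$. For the learnt dictionary they conclude only that it succeeds when CONO has succeeded.

Later work leaves both phenomena unquantified. For an $n\times n$ matrix of rank $r$ and coherence $\mu$, CONO is now known to need only $O(\mu rn\log n)$ entries~\cite{Har,Yan}, and there are bounds in terms of individual leverage scores~\cite{CBSW}. These bounds are void when $r$ is proportional to $n$, the regime of the phase diagrams in~\cite{LL}. Exact thresholds in that regime are known for Gaussian measurements~\cite{DGM,DG,ALMT}, where the geometry of the data plays no role, and for a missing block~\cite{CS}. Reweighting the nuclear norm by an earlier estimate is an established heuristic~\cite{MF,GL}. There are guarantees when prior subspace information is supplied~\cite{EYW} and improved error bounds under noise~\cite{MPS}. We know of no published proof that reweighting moves the phase transition of matrix completion. The closest result is the theorem of Khajehnejad, Xu, Avestimehr and Hassibi~\cite{KXAH} on two-step $\ell_1$ minimization from Gaussian measurements. We follow their plan of combining stability just below the threshold with the gain from ideal weights.

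Our contributions are the following.
\begin{itemize}
\item We answer Problem~\ref{pb} for CONO and LRFD on non-uniform data. The threshold is the value of a Gaussian problem with one constraint for each group of points (Theorem~\ref{thm:pt}).
\item We identify which extra structures matter. If all groups have the same mean leverage, the threshold is that of uniform data, however the groups are arranged. Unequal leverage can raise it almost to one (Theorem~\ref{thm:geo}).
\item We prove that one round of dictionary learning, with no side information, recovers $L_0$ exactly at rates where CONO has constant relative error (Theorem~\ref{thm:learn}).
\end{itemize}

\section{Summary of Main Notations}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Distances between matrices are Frobenius distances. A position is denoted by $e=(i,j)$, and $\circ$ is the entrywise product. The matrix $L_0$ has rank $r$ and skinny SVD $U_0\Sigma_0V_0^T$. We put $T^\bot=\{W:U_0^TW=0,\ WV_0=0\}$, with orthogonal complement $T$.

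The columns are divided into groups $J_1,\dots,J_k$ of sizes $n_1,\dots,n_k$, and $Y_g$ is the submatrix of $Y$ with columns in $J_g$. The \emph{mean leverage} of group $g$ is
\[
\ell_g=\frac1{n_g}\sum_{j\in J_g}[V_0V_0^T]_{jj},\qquad\textrm{and}\qquad\ell_{\max}=\max_g\ell_g .
\]
The matrix $G\in\R^{m\times n}$ has independent $N(0,1/n)$ entries. For random matrices $Y,Y'$ we put
\[
\ip{Y}{Y'}_g=\E\,\tr(Y_g^TY'_g),\qquad |Y|_g^2=\ip YY_g,\qquad \rho_g(Y)=\frac{\ip GY_g}{|G|_g|Y|_g}.
\]

If $A$ has full row rank and $B=AA^T$, the least $\|Z\|_*$ with $AZ=L$ is $N_B(L)=\|B^{-1/2}L\|_*$. Thus LRFD minimizes $N_B$ over all completions, and CONO is the case $B=I$.

\section{Analysis, Theory and Algorithm}
We ask in turn where the convex programs fail, which structures cause the failure, and whether a learnt dictionary helps. All proofs are in Section~\ref{sec:proof}.

\subsection{Where Exactly Do CONO and LRFD Fail?}
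Fix $0<\alpha\le1/2$ and assume $\alpha\le m/n\le1/\alpha$. The data are
\begin{equation}\label{eq:model}
L_0=QL^\circ R^T,\qquad R=\mathrm{diag}(R_1,\dots,R_k),
\end{equation}
where $Q\in O(m)$ and $R_g\in O(n_g)$ are independent and Haar distributed. The \emph{template} $L^\circ$ is any fixed matrix whose nonzero singular values lie in $[\alpha,1/\alpha]$ and which has $n_g\ell_g\ge\alpha n$ for all $g$. The numbers $\ell_g$ are the same for $L^\circ$ and $L_0$. In particular $r\ge\alpha n$ and $n_g\ge\alpha n$.

The matrix $Q$ orients the whole data set at random. The matrix $R$ mixes points only within a group, so the second moment matrices of the groups and their relative positions are preserved. Any randomly oriented collection of centered Gaussian groups has the form \eqref{eq:model} with an independent random template. This includes Gaussian points on a union of subspaces, independent or not. Uniform data correspond to $k=1$.

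Call $B$ \emph{admissible} if $\alpha I\preceq B\preceq\alpha^{-1}I$. A fixed positive definite $B^\circ$ describes a dictionary with $AA^T=QB^\circ Q^T$, which may be aligned with the data in any way. Define
\begin{equation}\label{eq:theta}
\theta(B^\circ)=1-\Big(\sup_Y\ \min_{1\le g\le k}\rho_g(Y)\Big)^2,
\end{equation}
where $Y=Y(G)$ ranges over the measurable maps into the subdifferential $\partial N_{B^\circ}(L^\circ)$. Whether a given positive correlation can be reached in all groups is a convex feasibility problem, and it does not involve $\Omega$.

\begin{theorem}[Phase Transition]\label{thm:pt}
For every $\alpha$ and $\varepsilon>0$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, with probability at least $1-n^{-10}$. Let $B^\circ$ be admissible and $AA^T=QB^\circ Q^T$.
\begin{itemize}
\item[(a)] If $p\le\theta(B^\circ)-\varepsilon$, every solution of \eqref{eq:lrfd} has $\|AZ^*-L_0\|_F\ge c\|L_0\|_F$.
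\item[(b)] If $p\ge\theta(B^\circ)+\varepsilon$, every solution of \eqref{eq:lrfd} has $AZ^*=L_0$.
\end{itemize}
\end{theorem}

So a fraction $q$ of the entries may be lost when some subgradient has correlation greater than $\sqrt q$ with pure noise \emph{in every group at once}. For Gaussian measurements only the correlation over the whole matrix counts.

\subsection{Which Extra Structures Matter?}
Let
\[
\theta_{\rm unif}=\min_{z\ge0}\ \E\,\dist^2\big(G,\,z\,\partial\|L^\circ\|_*\big)\big/\E\|G\|_F^2 .
\]
This number depends only on $(m,n,r)$. It is the minimax risk of singular value thresholding~\cite{DG}, and it gives the asymptotic threshold for Gaussian measurements~\cite{DGM,ALMT}. We call the groups \emph{independent} if their ranks add up to $r$. In that case $\ell_g$ is the rank of group $g$ divided by its size.

\begin{theorem}[Role of the Geometry]\label{thm:geo}\leavevmode
\begin{itemize}
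\item[(a)] If $\ell_1=\dots=\ell_k$, then $\theta(I)=\theta_{\rm unif}$.
\item[(b)] In general $\theta(I)\ge1-(1-\frac rm)(1-\ell_{\max})$. For independent groups, $\theta(I)\ge1-(1-\frac rm)(1-\ell_{\max})^2$.
\item[(c)] For independent groups, $\theta(B^\circ)\ge1-(1-\frac rm)(1-\ell_{\max})$ for every $B^\circ\succ0$. The choice $B^\circ=I+sL^\circ L^{\circ T}$ attains this bound up to $O(1/s)+o(1)$.
\end{itemize}
\end{theorem}

In our model $\ell_{\max}n/r$ is, up to $o(1)$, the coherence $\mu_2$ of the row space. Part (b) therefore confirms the diagnosis of~\cite{LL}. Part (a) refines it: a bounded number of clusters costs nothing as long as their leverage is balanced. Part (c) shows that no well-conditioned dictionary of full rank removes the effect of $\mu_2$ completely.

\subsection{An Algorithm That Crosses the Threshold}
The dictionary in Theorem~\ref{thm:geo}(c) uses the unknown matrix. Algorithm~\ref{alg} replaces it by a first estimate, as proposed in~\cite{LL}. We keep the identity in the dictionary, because the range of an inexact estimate need not contain the columns of $L_0$. The ridge term and the random weights make the estimate a Lipschitz function of the randomness. A small share of the observations gets weight zero and is used only in Step~3.

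\begin{algorithm}[h]
\caption{Matrix Completion with a Learnt Dictionary}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} the set $\Omega$, the entries of $L_0$ on $\Omega$, and the numbers $p,\alpha$.
\STATE \textbf{parameters:} $s,t>0$.
\STATE \textbf{1.} For $e\in\Omega$, draw independent $u_e$ uniformly from $[0,p]$ and put $w_e=(p-t-u_e)_+$.
\STATE \textbf{2.} Compute
\[
\hat L=\arg\min_{\|L\|\le1/\alpha}\ \|L\|_*+\frac t2\|L\|_F^2+\frac1{2t^3}\sum_{e\in\Omega}w_e[L-L_0]_e^2 .
\]
\STATE \textbf{3.} Solve \eqref{eq:lrfd} on all of $\Omega$ with $A=[\,I,\ \sqrt s\,\hat L\,]$.
\STATE \textbf{output:} $AZ^*$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Dictionary Learning]\label{thm:learn}
For every $\alpha$ there are $s,t>0$ and $n_0$ with the following property. If $n\ge n_0$, $\theta(I)\le1-\alpha$ and
\[
p\ge\theta(I)-t,
\]
then Algorithm~\ref{alg} outputs $L_0$ with probability at least $1-n^{-10}$.
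\end{theorem}

At $p=\theta(I)-t$, CONO has constant relative error by Theorem~\ref{thm:pt}(a). The gain $t$ does not shrink with $n$, and the same parameters serve all templates. The algorithm knows neither the rank nor the groups.

\section{A Worked Example}
Let $m=n\to\infty$, and let the columns be isotropic Gaussian points on two random subspaces of dimension $n/20$ each. Then $r=n/10$ and $\theta_{\rm unif}\approx0.351$~\cite{DGM}. If the subspaces receive equally many points, CONO needs about $35\%$ of the entries.

Now give the first subspace only a tenth of the points. The rank is unchanged, and so is the number of Gaussian measurements needed. But $\ell_{\max}=1/2$, so CONO needs at least a fraction $1-0.9/4=77.5\%$ of the entries. Ideal dictionaries of full rank bring this down to any value above $55\%$, and no further.

\section{Conclusion and Future Work}
On non-uniform data, convex matrix completion has a sharp threshold that records the geometry of the points. One round of dictionary learning lowers it strictly. We have not computed the largest possible gain, and the constant given by our proof is small. Our analysis also does not cover the algorithm of~\cite{LL} without the changes described above. It would be interesting to find the exact threshold after several rounds, and to allow groups of size $o(n)$.

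\section{Mathematical Proofs}\label{sec:proof}
Throughout, $n$ is large. Positive constants $c,C$ and the $O(\cdot)$ notation may depend on all fixed parameters, but not on $n$ or the template. Constants $c_\alpha,C_\alpha$ depend on $\alpha$ alone. ``With high probability'' means with probability $1-O(n^{-D})$ for every $D$.

\subsection{Preliminaries}
\paragraph{Subgradients.} Let $B$ be admissible. Let $Y_B=B^{-1/2}\tilde U\tilde V^T$, where $\tilde U\tilde\Sigma\tilde V^T$ is the skinny SVD of $B^{-1/2}L_0$. For $0\le\gamma\le1/2$ put
\[
K_\gamma(B)=\{Y_B+W:\ W\in T^\bot,\ \|B^{1/2}W\|\le1-\gamma\}.
\]
By the chain rule, $K_0(B)=\partial N_B(L_0)$. For $Y$ in this set, $U_0^TY=U_0^TY_B$ is $V_0^T$ multiplied on the left by a square matrix with singular values at least $\sqrt\alpha$. Hence
\begin{equation}\label{eq:size}
\|Y\|\le\alpha^{-1/2},\qquad\|Y_g\|_F^2\ge\alpha^2n .
\end{equation}
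Write $\cS(Y)=\left[\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right]$, $P_2=I-V_0V_0^T$ and
\[
P_1=(1-\gamma)^2\big((I-U_0U_0^T)B(I-U_0U_0^T)\big)^+ .
\]
The standard description of positive semidefinite block matrices shows that $K=K_\gamma(B)$ equals
\begin{equation}\label{eq:lift}
\{Y_B+P_1^{1/2}XP_2^{1/2}:\|X\|\le1\}=\{Y:M+\cS(Y)\succeq0\},\quad
M=\begin{bmatrix}P_1&-Y_B\\-Y_B^T&P_2\end{bmatrix}.
\end{equation}
Let $\mathrm{clip}$ replace each singular value $\sigma$ by $\min(\sigma,1)$. The map
\[
\Pi_B(Y)=Y_B+P_1^{1/2}\,\mathrm{clip}\big((P_1^+)^{1/2}(Y-Y_B)P_2\big)
\]
takes values in $K$ and fixes $K$.

A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm. Through $\cS$, the same holds for odd Lipschitz functions of the singular values. All nonzero singular values used to define $Y_B,P_1,P_2$ lie in $[c_\alpha,C_\alpha]$. So $Y_B$, $P_1^{1/2}$, $(P_1^+)^{1/2}$ and $P_2$ are $C_\alpha$-Lipschitz in $(L_0,B)$. Consequently, for admissible $B$ and $B'$,
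\begin{equation}\label{eq:retract}
\|\Pi_B(Y)-Y\|_F\le C_\alpha\big(\dist(Y,K_\gamma(B'))+\|B-B'\|_F\big).
\end{equation}

\paragraph{A smooth penalty.} Let $\varphi\in C^3(\R)$ vanish on $[0,\infty)$ and satisfy $\varphi''(x)=x^2/(1+x^2)$ for $x<0$. Put
\[
\pi_M(Y)=\tr\varphi(M+\cS(Y)).
\]
The function $\tr\varphi$ is convex, and its Hessian has norm at most one. The Hessian is also $O(1)$-Lipschitz from the Frobenius norm to the operator norm. Indeed, in an eigenbasis the third derivative in directions $X,X',X''$ is a sum of two expressions $\sum f_{ijl}X_{ij}X'_{jl}X''_{li}$, where the $f_{ijl}$ are second divided differences of $\varphi'$~\cite{Bha}. Each is at most $\sup|\varphi'''|\,\|X\|_F\|X'\|_F\|X''\|_F$.

\begin{lemma}\label{lem:pen}
Let $K$ and $M$ be as in \eqref{eq:lift}, for any matrix $Y_B$ and any $0\preceq P_1,P_2\preceq C_\alpha I$. Then $\pi=\pi_M(Y)$ satisfies
\[
\pi\le\dist^2(Y,K)\le C_\alpha(n^{3/4}\pi^{1/4}+\pi).
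\]
In particular, $\dist^2(Y,K)\le\delta n+C(\alpha,\delta)\pi$ for every $\delta>0$.
\end{lemma}
\begin{proof}
Let $N\succeq0$ be the negative part of $M+\cS(Y)$, with blocks $N_{ij}$. Since $\|N\|_F$ is the distance to the positive semidefinite cone, $\pi\le\|N\|_F^2/2\le\dist^2(Y,K)$.

Since $M+\cS(Y)+N\succeq0$, there is $X$ with $\|X\|\le1$ and
\[
Y-Y_B+N_{12}=(P_1+N_{11})^{1/2}X(P_2+N_{22})^{1/2}.
\]
In every unitarily invariant norm, $(P_i+N_{ii})^{1/2}-P_i^{1/2}$ is no larger than $N_{ii}^{1/2}$~\cite[Theorem X.1.3]{Bha}. Expand the product. Use the Frobenius norm for the terms with one such difference, and the Schatten $4$-norm for the term with two. This gives $\dist^2(Y,K)\le C_\alpha(\tr N+\|N\|_F^2)$. Now $\tr N\le\sqrt{m+n}\,\|N\|_F$. Also $\varphi(x)\ge c\min(x^2,x^4)$ for $x<0$, so $\|N\|_F^2\le C_\alpha(\pi+\sqrt{n\pi})$.
\end{proof}

\paragraph{Randomness.} Let $\Gamma$ be an independent copy of $G$. Let $u=(u_e)$ be independent and uniform on $[0,1]$, and realize $\Omega=\{e:u_e<p\}$. Condition on the determinants of $Q$ and the $R_g$, and absorb reflections into $L^\circ$ and $B^\circ$. This leaves $\theta$ unchanged and lets us assume that all determinants are one.

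Give the space of $(Q,R,G,\Gamma,u)$ the metric
\[
\|dQ\|_F^2+\|dR\|_F^2+\|dG\|_F^2+\|d\Gamma\|_F^2+n^{-1}\|du\|_F^2,
\]
and let $\Lip f$ be the local Lipschitz constant of $f$. Matrix values are measured in the Frobenius norm, and operators on matrices in the operator norm. Each factor satisfies a logarithmic Sobolev inequality with constant $O(1/n)$; see~\cite{Mec} for the rotations. Tensorization and the moment inequality of Aida and Stroock~\cite{AS} give, for real locally Lipschitz $f$,
\begin{equation}\label{eq:conc}
\|f-\E f\|_{L^j}\le C\sqrt{j/n}\ \|\Lip f\|_{L^j}\qquad(j\ge2).
\end{equation}
The same holds conditionally on $u$. For uniformly Lipschitz $f$ it gives Gaussian tails.

Put $\Lambda=n^\kappa$. We write $f\prec a$ if $\|f\|_{L^j}\le C_j\Lambda^Da$ for all $j$, where $D$ is an absolute constant that does not depend on $j$ or $\kappa$. This relation is preserved by products and by maxima over polynomially many variables. Only finitely many exponents $D$ occur below. We fix $\kappa>0$ so small that $\Lambda^{D+1}\le n^{1/4}$ for all of them.

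\paragraph{Symmetry.} Let $O_1\in SO(m)$ and $O_2\in\prod_gSO(n_g)$ be signed permutation matrices. They act by $Q\mapsto O_1Q$, $R\mapsto O_2R$, $G\mapsto O_1GO_2^T$, $\Gamma\mapsto O_1\Gamma O_2^T$, and by permuting $u$. This action preserves the joint law. A random matrix or operator is \emph{equivariant} if it transforms accordingly. It is \emph{sign-equivariant} if it does so for diagonal $O_1,O_2$.

Flipping two rows, or two columns of one group, shows the following. Given $u$, the entries of a sign-equivariant $m\times n$ matrix are centered, and so are the off-diagonal entries of a sign-equivariant operator. Call a matrix \emph{regular} if it is equivariant, is $O(1)$-Lipschitz for each fixed $u$, and has $\Lip\prec1$.

Entries of an equivariant matrix in the same group have the same second moment. Expanding the square therefore shows that an equivariant $Y$ with $\ip GY_g\ge\sqrt{1-h}\,|G|_g|Y|_g$ satisfies, for $e$ in group $g$,
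\begin{equation}\label{eq:ball}
\E(Y_e-b_eG_e)^2\le hb_e^2/n,\qquad b_e=\frac{|Y|_g}{\sqrt{1-h}\,|G|_g}.
\end{equation}
Any map $Y^\circ(G)$ defined for the template has the equivariant version $QY^\circ(Q^TGR)R^T$. It has the same norms and correlations in every group, and we pass to it without further comment.

\subsection{Proof of Theorem~\ref{thm:pt}}
We begin with the concentration of a diagonal entry of an inverse Hessian.

\begin{lemma}\label{lem:diag}
Let $\cH\succeq\Lambda^{-1}$ be a sign-equivariant operator on $\R^{m\times n}$ with $\Lip\cH\prec1$. Let $\cD\succeq0$ be diagonal, with $\cD_{e'e'}$ an $O(\Lambda)$-Lipschitz function of $u_{e'}$ for each $e'$. If $\cD_{ee}=0$, then $\chi=[(\cH+\cD)^{-1}]_{ee}$ satisfies $\chi-\E\chi\prec n^{-1/2}$.
\end{lemma}
\begin{proof}
Put $\cR=(\cH+\cD)^{-1}$, so that $\|\cR\|\le\Lambda$ and $d\cR=-\cR(d\cH+d\cD)\cR$. For $e'\ne e$, the entry $\cR_{ee'}$ is centered given $u$. The conditional form of \eqref{eq:conc} gives $\cR_{ee'}\prec n^{-1/2}$. The contribution of $d\cD$ to $d\chi$ is at most
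\[
C\Lambda\sum_{e'\ne e}\cR_{ee'}^2|du_{e'}|\le C\Lambda^2\max_{e'\ne e}|\cR_{ee'}|\ \|du\|_F .
\]
Hence $\Lip\chi\prec1$, and \eqref{eq:conc} applies.
\end{proof}

The next lemma plays for random entries the role that Gordon's inequality~\cite{Gor} plays for Gaussian measurements. Its proof combines Lindeberg replacement~\cite{Cha} with a leave-one-out expansion~\cite{EK}. The Gaussian term that replaces an entry is tuned at the moment of replacement, so no fixed point equation has to be solved.

The \emph{ramp from $x$ to $y$} is the continuous function that is $0$ on $[0,x]$, is $1$ on $[y,1]$, and is linear in between. We always have $y-x\ge c$. Let $d$ be a ramp, let $0\le\nu\le1$, and let $M$ be a regular symmetric matrix that does not depend on $G$. Define
\begin{equation}\label{eq:value}
\begin{split}
F(Y)&=\pi_M(Y)-\nu\ip Y{L_0}+\frac{\|Y\|_F^2}{2\Lambda},\\
\cV&=\min_Y\Big\{F(Y)+\frac\Lambda2\sum_ed(u_e)Y_e^2\Big\}.
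\end{split}
\end{equation}

\begin{lemma}[Comparison]\label{lem:comp}
The minimizer $\hat Y$ in \eqref{eq:value} is equivariant, and $\hat Y_e\prec n^{-1/2}$, $\|\hat Y\|\prec1$ and $\Lip\hat Y\prec1$. Moreover:
\begin{itemize}
\item[(i)] Let $p_0\ge0$ and $h,\omega\ge c$, and let $d$ vanish on $[0,p_0+h+\omega]$. Suppose that $M$ and a random matrix $Y$ depend on $u$ only through $\min(u,p_0)$. Suppose that for all $e$, with numbers $b_e\in[c,C]$,
\[
\E\big[1_{\{u_e>p_0\}}(Y_e-b_eG_e)^2\big]\le hb_e^2/n .
\]
Then $\E\cV\le\E F(Y)+O(n/\Lambda)$.
\item[(ii)] Let $q\in[c,1-c]$ and $\Pr(d(u_e)=1)\ge q+c$, and let $M$ not depend on $u$. Suppose that $\E(H_e-b_eG_e)^2\le qb_e^2/n$ for all $e$, with $b_e\in[0,C]$. Then some random $Y$ satisfies $\E[F(Y)-\ip HY]\le\E\cV+O(n/\Lambda)$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\beta_e=b_e/\sqrt n$. In case (i), put $h'=h/(1-p_0)<1$ and let $\psi$ be the ramp from $p_0$ to $p_0+\omega$. One position at a time, we replace the \emph{old term} $\frac\Lambda2d(u_e)Y_e^2$ by the \emph{new term}
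\[
\textrm{(i)}\ \ \frac{a_e}2\psi(u_e)\big[(Y_e-b_eG_e)^2-h'\beta_e^2\big],\qquad
\textrm{(ii)}\ \ \frac{a_e}2Y_e^2-b_eG_eY_e+\frac{q\beta_e^2}{2a_e}.
\]
The numbers $0<a_e\le C\Lambda$ are deterministic and are chosen along the way. In case (ii), if $b_e=0$ then $H_e=0$, and we simply delete the old term.

\emph{Bounds on the minimizers.} Consider $F$ plus, at each position, an old term, a new term or no term. Let $Y^*$ be the minimizer. The Hessian there is $\cH+\cD$, where $\Lambda^{-1}\preceq\cH=\nabla^2F(Y^*)\preceq3$ and $\cD\succeq0$ is diagonal.

For fixed $u$, strong convexity makes $Y^*$ an $O(\Lambda)$-Lipschitz function of $(Q,R,G,\Gamma)$, with a constant that does not depend on the $a_e$. For the dependence on $G$ in case (i), use $(\cH+\cD)^{-1}\cD=I-(\cH+\cD)^{-1}\cH$. Since $Y^*$ is sign-equivariant, \eqref{eq:conc} gives
\begin{equation}\label{eq:entry}
\|Y^*_e\|_{L^j}\le C\Lambda\sqrt{j/n}.
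\end{equation}
The same bound holds for $x^TY^*y$ with unit vectors $x,y$. A union bound over a net of size $e^{O(n)}$ then gives $\|Y^*\|\prec1$.

A change $du$ moves the gradient of the added terms by at most $C\Lambda\max_e(|Y^*_e|+|G_e|)\|du\|_F$. Together with $\Lip M\prec1$, this gives $\Lip Y^*\prec1$, and hence $\Lip\cH\prec1$. The claims about $\hat Y$ follow, equivariance being a consequence of uniqueness.

\emph{The effect of one term.} Now let $e$ be the position being replaced, and consider the objective with no term at $e$. Put $y_0=Y^*_e$, $\chi=[(\cH+\cD)^{-1}]_{ee}$ and $\bar\chi=\E\chi$. Then $\chi\ge1/\cH_{ee}\ge1/3$, and $y_0$ does not depend on $G_e$.

Add a term $\frac a2Y_e^2-\zeta Y_e$ with $0\le a\le C\Lambda$ and $\zeta\prec n^{-1/2}$. The minimizer moves by at most $\Lambda|ay_0-\zeta|\prec n^{-1/2}$. The same is true if the objective is first replaced by its second order Taylor polynomial at $Y^*$. Since the Hessian is Lipschitz, the minimum changes by
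\begin{equation}\label{eq:cavity}
\min_y\Big\{\frac{(y-y_0)^2}{2\chi}+\frac a2y^2-\zeta y\Big\}
=\frac a2y_0^2-\zeta y_0-\frac{\chi(ay_0-\zeta)^2}{2(1+a\chi)},
\end{equation}
up to an error $\prec n^{-3/2}$. By Lemma~\ref{lem:diag}, replacing $\chi$ by $\bar\chi$ causes an error of the same order. Over all $mn$ positions these errors total $O(n/\Lambda)$ in expectation, and we omit them from now on.

\emph{Case (i).} Both terms vanish when $u_e\le p_0$. Given $u_e>p_0$, the variables $y_0$, $u_e$ and $G_e$ are independent. Put $v^2=\E[y_0^2\mid u_e>p_0]$. By \eqref{eq:cavity}, the old term contributes at most $(1-p_0-h-\omega)v^2/(2\bar\chi)$ in expectation. The new term contributes
\[
\E\ \frac{a_e\psi(u_e)}2\Big[\frac{v^2+\beta_e^2}{1+a_e\psi(u_e)\bar\chi}-h'\beta_e^2\Big].
\]
Choose $a_e$ so that $1+a_e\bar\chi=\sqrt{v^2+\beta_e^2}/(\sqrt{h'}\beta_e)$. By \eqref{eq:entry}, $a_e\le C\Lambda$ with a constant that does not depend on the earlier choices. The bracket is nonnegative for all values of $\psi$. When $\psi=1$, the integrand equals
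\[
\frac{\big(\sqrt{v^2+\beta_e^2}-\sqrt{h'}\beta_e\big)^2}{2\bar\chi}\ge\frac{(1-h')v^2}{2\bar\chi},
\]
by the Cauchy--Schwarz inequality. Since $(1-p_0-\omega)(1-h')\ge1-p_0-h-\omega$, the replacement does not decrease the expected minimum.

After all replacements, evaluate the objective at the given $Y$. Every new term has nonpositive expectation by hypothesis. This proves (i).

\emph{Case (ii).} The old term contributes at least
\[
\frac{(q+c)\,\E y_0^2}{2(\bar\chi+1/\Lambda)}\ge\frac{q\,\E y_0^2}{2\bar\chi}.
\]
Put $v^2=\E y_0^2+1/(\Lambda n)$ and $a_e=\beta_e\sqrt{q/(1-q)}/v\le C\Lambda$. For the new term, try $y=(1-q)y_0+\sqrt{q(1-q)n}\,vG_e$ in \eqref{eq:cavity}. Then
\[
\E(y-y_0)^2\le qv^2,\qquad\E y^2\le(1-q)v^2,\qquad\E\,b_eG_ey=\sqrt{q(1-q)}\,\beta_ev .
\]
So the new term has nonpositive expectation at $y$, and its contribution is at most $qv^2/(2\bar\chi)$. Each replacement thus raises the expected minimum by at most $O(1/(\Lambda n))$.

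Let $Y$ be the final minimizer. Completing the square shows that its new term at $e$ is at least
\[
-H_eY_e+\frac{q\beta_e^2-(H_e-b_eG_e)^2}{2a_e}.
\]
The fraction has nonnegative expectation, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pt}(a)]
Write $\theta=\theta(B^\circ)$, $B=AA^T$ and $q=1-\theta+\varepsilon/2$. Work first with the template, in the Hilbert space of square integrable matrix functions of $G$, with norm $|\cdot|$. Let $\mathcal K$ be the bounded closed convex set of maps in \eqref{eq:theta}. Let $\mathcal C$ be the cone of all $Z$ with $\ip GZ_g\ge\sqrt q\,|G|_g|Z|_g$ for every $g$. By \eqref{eq:theta} and \eqref{eq:size}, the distance between $\mathcal K$ and $\mathcal C$ lies in $[c\sqrt n,C\sqrt n]$.

Let $(Y',Z')\in\mathcal K\times\mathcal C$ be a nearest pair and put $H=Z'-Y'$. Then $H$ is orthogonal to $Z'$ and lies in the dual cone of $\mathcal C$. The latter means that $\ip GH_g\ge\sqrt{1-q}\,|G|_g|H|_g$ for all $g$. Also, $Y'$ is the pointwise projection of $Z'$ onto the subdifferential. Passing to the equivariant version and writing $K=K_0(B)$, we get
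\[
\E\max_{Y\in K}\ip HY=\E\ip H{Y'}=-|H|^2 .
\]

Take $M$ from \eqref{eq:lift}, $\nu=0$, and the ramp $d$ from $\theta-\varepsilon$ to $\theta-3\varepsilon/4$. By \eqref{eq:ball}, Lemma~\ref{lem:comp}(ii) applies to $zH$ for any $z\in(0,1]$. For the matrix $Y$ that it provides,
\[
\E\cV+O(n/\Lambda)\ge\E\pi_M(Y)+\frac z2\big(|H|^2-\E\,\dist^2(Y,K)\big).
\]
Lemma~\ref{lem:pen} gives $\dist^2(Y,K)\le|H|^2/2+C\pi_M(Y)$. A small constant $z$ therefore yields $\E\cV\ge cn$.

Next, $|d\cV|\le\|M+\cS(\hat Y)\|_F\|dM\|_F+C\Lambda(\sum_e\hat Y_e^4)^{1/2}\|du\|_F$, so $\Lip\cV\prec\sqrt n$. By \eqref{eq:conc}, $\cV\ge cn$ with high probability.

By duality, the optimal value of \eqref{eq:lrfd} equals $\ip Y{L_0}$ for some $Y$ supported on $\Omega$ such that $\tilde Y=B^{1/2}Y$ has norm at most one. Since $d(u_e)=0$ on $\Omega$, we have $\dist^2(Y,K)\ge\pi_M(Y)\ge\cV-O(n/\Lambda)\ge cn$. On the other hand,
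\begin{align*}
c_\alpha\,\dist^2(Y,K)&\le\|\tilde Y\tilde V-\tilde U\|_F^2+\|\tilde Y^T\tilde U-\tilde V\|_F^2\\
&\le4\big(r-\ip{\tilde Y}{\tilde U\tilde V^T}\big)\le C_\alpha\big(N_B(L_0)-\ip Y{L_0}\big).
\end{align*}
Hence $N_B(AZ^*)\le N_B(L_0)-cn$. Since $N_B\le C\sqrt n\|\cdot\|_F$ and $\|L_0\|_F\le C\sqrt n$, the claim follows.
\end{proof}

We prove part (b) in a form that also admits learnt dictionaries.

\begin{lemma}[Recovery with a Perturbed Dictionary]\label{lem:exact}
There is $c_1>0$, depending only on $\alpha$, with the following property. Let $B_0=QB^\circ Q^T$ be admissible, let $\varepsilon,h>0$ be fixed, and suppose that $\theta(B^\circ)+\varepsilon\le p_0\le p-h$. Let $B$ be an admissible and regular function of $(Q,R,\min(u,p_0))$ such that
\[
\E\|B-B_0\|_F^2\le c_1\varepsilon hn .
\]
Then, with high probability, $L_0$ is the unique completion that minimizes $N_B$.
\end{lemma}
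\begin{proof}
Put $p_1=p_0+3h/4$ and $\Omega_1=\{e:u_e<p_1\}$. Jointly with $\min(u,p_1)$, the set $\Omega$ has the law of $\Omega_1\cup\Omega_2\cup\Omega_3\cup\Omega_4$, where the last three sets are independent Bernoulli samples of a rate $h_0\ge h/12$. We use this representation.

\emph{Step 1: a certificate for $B_0$ that tolerates noise.} Write $\theta=\theta(B^\circ)$ and take $Y$ nearly optimal in \eqref{eq:theta}. Put $\gamma=\tau^2=c_\alpha\varepsilon$ and
\[
Y'=Y_{B_0}+(1-\gamma)(Y-Y_{B_0})-\tau\Gamma .
\]
Since $\Gamma$ is independent of $(Q,R,G)$, \eqref{eq:size} gives $\rho_g(Y')\ge\rho_g(Y)-C_\alpha(\gamma+\tau^2)$. For small $c_\alpha$ this is at least $\sqrt{1-\theta-\varepsilon/2}$.

Let $M$ be the matrix \eqref{eq:lift} of $K_\gamma(B_0)$ plus $\tau\cS(\Gamma)$, so that $\pi_M(Y')=0$. Let $\nu=0$, and let $d_0$ be the ramp from $p_0-\varepsilon/4$ to $p_0$. By \eqref{eq:ball}, Lemma~\ref{lem:comp}(i) applies with $(0,\theta+\varepsilon/2)$ in place of $(p_0,h)$. It gives $\E\cV=O(n/\Lambda)$. By Lemma~\ref{lem:pen}, the minimizer $Z=Z(\Gamma)$ satisfies
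\begin{equation}\label{eq:step1}
\E\,\dist^2\big(Z+\tau\Gamma,K_\gamma(B_0)\big)+\E\sum_ed_0(u_e)Z_e^2=O(n\Lambda^{-1/4}).
\end{equation}
In particular $\E\|Z\|_F^2=O(n)$. Note that $Z$ depends on $u$ only through $\min(u,p_0)$.

\emph{Step 2: injectivity.} Let $\eta=\log^{-3}n$, let $\cD$ be the diagonal operator with entries $1-d_0(u_e)$, and put $\cR=(\eta+\cP_{T^\bot}+\cD)^{-1}$. Differences of elements of $K_\gamma(B_0)$ lie in $T^\bot$. Applying \eqref{eq:step1} to $\Gamma$ and to $-\Gamma$ therefore gives
\[
2\tau\Gamma=W+\cD Z'+E',\qquad W\in T^\bot,\quad Z'=Z(-\Gamma)-Z(\Gamma),
\]
with $\|W\|_F^2=O(n)$ and $\E\|E'\|_F^2=O(n\Lambda^{-1/4})$. The variational formula for an inverse yields
\[
4\tau^2\ip\Gamma{\cR\Gamma}\le\|W\|_F^2+\|Z'\|_F^2+\|E'\|_F^2/\eta .
\]
So $\E\,\tr\cR=O(n^2)$, and $\E\cR_{ee}=O(1)$ by symmetry.

Setting $\cD_{ee}$ to zero turns $\cR_{ee}$ into a number $\chi\ge\cR_{ee}$ that does not depend on $u_e$. Equality holds when $u_e\ge p_0$, so $\E\chi=O(1)$. By Lemma~\ref{lem:diag}, $\max_e\cR_{ee}=O(1)$ with high probability.

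Condition on this event. Put $\vartheta=\log^{-2}n$ and $\mathcal M=\cR^{-1}+\vartheta h_0$. The operator $\vartheta\mathcal M^{-1/2}(\cP_{\Omega_2}-h_0)\mathcal M^{-1/2}$ is a sum of independent centered terms of norm $O(\vartheta)$, with total variance $O(\vartheta)$. By the matrix Bernstein inequality~\cite{Tro}, its norm is at most $1/2$ with high probability. Then $\cR^{-1}+\vartheta\cP_{\Omega_2}\succeq\mathcal M/2\succeq\vartheta h_0/2$. Since $\cD\preceq\cP_{\Omega_1}$ and $\eta=o(\vartheta)$, it follows that
\begin{equation}\label{eq:inj}
\cP_{T^\bot}+\cP_{\Omega_1\cup\Omega_2}\succeq\eta .
\end{equation}

\emph{Step 3: an approximate certificate for $B$.} Put $Y''=\Pi_B(Z(G)+\tau G)\in K_\gamma(B)$. This matrix is equivariant, and $d_0(u_e)=1$ when $u_e>p_0$. By \eqref{eq:retract} and \eqref{eq:step1}, for every $e$,
\[
\E\big[1_{\{u_e>p_0\}}(Y''_e-\tau G_e)^2\big]\le\frac{C_\alpha c_1\varepsilon h+o(1)}n\le\frac h4\cdot\frac{\tau^2}n,
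\]
provided that $c_1$ is small in terms of $\alpha$.

Apply Lemma~\ref{lem:comp}(i) again. This time use $h/4$ in place of $h$, $b_e=\tau$, $\nu=0$, the matrix \eqref{eq:lift} of $K_\gamma(B)$, and the ramp $d_1$ from $p_0+h/2$ to $p_1$. We obtain $\E\cV=O(n/\Lambda)$. With $\hat Y$ the minimizer, put
\[
Y_1=(1-d_1(u))\circ\hat Y,\qquad E=\Pi_B(\hat Y)-Y_1 .
\]
Then $Y_1$ is supported on $\Omega_1$ and $Y_1+E\in K_\gamma(B)$. Lemma~\ref{lem:pen} and \eqref{eq:retract} give $\E\|E\|_F^2=O(n\Lambda^{-1/4})$.

The matrix $E$ is equivariant, and the bounds on $\hat Y$ in Lemma~\ref{lem:comp} give $\Lip E\prec1$. By symmetry and \eqref{eq:conc}, all rows and columns of $E$ have norm $O(\Lambda^{-1/8})$ with high probability. Move the entries of $E$ on $\Omega_1\cup\Omega_2$ into $Y_1$, so that $E$ vanishes there.

\emph{Step 4: removing the residual.} We use two rounds of fresh samples, in the spirit of Gross's golfing scheme~\cite{Gro}. In this step $\epsilon_n$ denotes any quantity of the form $\Lambda^{-1/8}\log^{O(1)}n$, and all bounds hold with high probability.

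Put $E_1=E-h_0^{-1}\cP_{\Omega_3}E$. By \eqref{eq:inj}, $[\cP_{T^\bot}]_{ee}\ge\eta$ on the support of $E$. Define $X_e=[E_1]_e/[\cP_{T^\bot}]_{ee}$ on that support, and $X_e=0$ elsewhere. Given everything except $\Omega_3$ and $\Omega_4$, the entries of $X$ are independent and centered, with $|X_e|\le C|E_e|/\eta$. The matrix Bernstein inequality gives $\|X\|\le\epsilon_n$. So $W_1=\cP_{T^\bot}X$ has $\|W_1\|\le\epsilon_n$.

Put $E_2=E_1-W_1$. By the choice of $X$, the diagonal of $\cP_{T^\bot}$ cancels:
\[
[E_2]_e=-\sum_{e'\ne e}[\cP_{T^\bot}]_{ee'}X_{e'} .
\]
The off-diagonal entries of $U_0U_0^T$ and $V_0V_0^T$ are centered and $O(1)$-Lipschitz, so they are at most $n^{-1/2}\log n$ in absolute value. Hence $|[\cP_{T^\bot}]_{ee'}|\le n^{-1/2}\log n$ if $e'\ne e$ shares a row or column with $e$, and it is at most $n^{-1}\log^2n$ otherwise. Hoeffding's inequality gives $\max_e|[E_2]_e|\le\epsilon_n/\sqrt n$.

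By \eqref{eq:inj}, there is a linear map $\mathcal J$ into the matrices supported on $\Omega_1\cup\Omega_2$ with $\cP_T\mathcal J=\cP_T$ and $\|\mathcal J\|\le\eta^{-1/2}$. Put
\[
E_3=E_2-h_0^{-1}\cP_{\Omega_4}E_2,\qquad W_2=E_3-\mathcal JE_3\in T^\bot .
\]
For unit vectors $x,y$, Hoeffding's inequality in $\Omega_4$ shows that $x^TW_2y$ is sub-Gaussian with scale $\epsilon_n/\sqrt n$. A union bound over a net gives $\|W_2\|\le\epsilon_n$. Therefore
\[
Y^\sharp=Y_1+h_0^{-1}\cP_{\Omega_3}E+h_0^{-1}\cP_{\Omega_4}E_2+\mathcal JE_3=(Y_1+E)-W_1-W_2
\]
is supported on $\Omega$ and lies in $K_{\gamma/2}(B)$.

Finally, let $H\ne0$ vanish on $\Omega$. Then $\cP_{T^\bot}H\ne0$ by \eqref{eq:inj}. For small $z>0$, the matrix $Y^\sharp+z\cP_{T^\bot}H$ is a subgradient of $N_B$ at $L_0$. Hence
\[
N_B(L_0+H)\ge N_B(L_0)+z\|\cP_{T^\bot}H\|_F^2>N_B(L_0).\qedhere
\]
\end{proof}

Theorem~\ref{thm:pt}(b) is the case $B=B_0$ and $p_0=\theta(B^\circ)+\varepsilon/2$, with $\varepsilon/2$ in place of both $\varepsilon$ and $h$.

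\subsection{Proof of Theorem~\ref{thm:geo}}
We work with the template, so that $U_0$ and $V_0$ are fixed. Let $K=K_0(I)$.

(a) If $T^\bot=\{0\}$, both numbers equal one. Otherwise the optimal $z$ in the definition of $\theta_{\rm unif}$ is positive. Let $zY$ be the projection of $G$ onto $zK$, and put $H=G-zY$. Optimality of $z$ gives $\E\ip HY=0$. So the correlations of $Y$ and $H$ with $G$, taken over the whole matrix, are $\sqrt{1-\theta_{\rm unif}}$ and $\sqrt{\theta_{\rm unif}}$.

Any orthogonal map on the right that preserves the span of $V_0$ can be paired with an orthogonal map on the left so as to preserve $K$. Hence, for $X,X'\in\{G,Y,H\}$, the matrix $\E X^TX'$ is a linear combination of $V_0V_0^T$ and $I$. When the $\ell_g$ are equal, the correlations in each group are thus the overall ones. This gives $\theta(I)\le\theta_{\rm unif}$.

Suppose that some $Y'$ with values in $K$ had $\rho_g(Y')>\sqrt{1-\theta_{\rm unif}}$ for all $g$. By the triangle inequality for angles, $\ip H{Y'}_g>0$ for all $g$. This contradicts $\E\ip H{Y'}\le\E\ip HY=0$.

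(b) Write $Y=U_0V_0^T+W\in K$. The columns of $Y$ have norm at most one, and $|Y|_g^2=n_g\ell_g+|W|_g^2$. So $|W|_g^2\le(1-\ell_g)|Y|_g^2$. Also,
\[
\ip GY_g=\ip{(I-U_0U_0^T)G}W_g\le\sqrt{1-r/m}\ |G|_g|W|_g,
\]
which proves the first bound. For independent groups $V_0V_0^T$ is block diagonal, so $\ip GW_g=\ip{\cP_{T^\bot}G}W_g$. The second bound follows from
\begin{equation}\label{eq:dof}
|\cP_{T^\bot}G|_g^2=(1-r/m)(1-\ell_g)|G|_g^2 .
\end{equation}

(c) For any dictionary, $Y$ is a constant plus an element of $T^\bot$. So $\ip GY_g=\ip{\cP_{T^\bot}G}Y_g$, and \eqref{eq:dof} gives the lower bound. For $B=I+sL_0L_0^T$ we have
\begin{equation}\label{eq:ideal}
\partial N_B(L_0)=\{U_0(I+s\Sigma_0^2)^{-1/2}V_0^T+W:\ W\in T^\bot,\ \|W\|\le1\}.
\end{equation}
The first summand has squared norm $O(n/s)$. Take $W=c_\alpha\cP_{T^\bot}G$ on the event $\|G\|\le1/c_\alpha$, which has high probability, and $W=0$ otherwise. Then \eqref{eq:dof} gives the matching upper bound.\qed

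\subsection{Proof of Theorem~\ref{thm:learn}}
Write $\theta=\theta(I)$. By Theorem~\ref{thm:geo}(b) and the hypothesis, $\alpha^2\le r/m\le\theta\le1-\alpha$. We identify the variables drawn by the algorithm with our array $u$, so that $w_e=(p_0-u_e)_+$ with $p_0=p-t\ge\theta-2t$. The remaining ingredient is that the first estimate degrades gradually below the threshold.

\begin{lemma}\label{lem:first}
If $t$ is small enough in terms of $\alpha$ and $p\ge\theta-t$, then $\E\|\hat L-L_0\|_F^2\le C_\alpha tn$.
\end{lemma}
\begin{proof}
\emph{Rotating the critical subgradient.} Work first with the template. Choose $Y=U_0V_0^T+W$ in \eqref{eq:theta} with $\rho_g(Y)\ge\sqrt{1-\theta}-t$ for all $g$. Replacing $W$ by its conditional expectation given $(I-U_0U_0^T)G$ does not decrease any $\rho_g$. So we may assume that $W$ is a function of that matrix, which is independent of $U_0^TG$. By \eqref{eq:size}, $|W|_g\ge\rho_g(Y)|Y|_g\ge c_\alpha\sqrt n$.

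Consider the skew-symmetric matrix $S=U_0U_0^TGW^T-WG^TU_0U_0^T$. We have $\|S\|\le2\|G\|$ and
\[
SY=U_0U_0^TGW^TW-WG^TU_0V_0^T .
\]
Thus $\ip{SY}{L_0}=0$. Averaging over $U_0^TG$ gives $\ip G{SY}_g=(r/n)|W|_g^2\ge c_\alpha n$.

The matrix $Y_\sigma=e^{\sigma S}Y$ has the same operator norm and the same column norms as $Y$. Since $\|e^{\sigma S}-I-\sigma S\|\le\sigma^2\|S\|^2/2$,
\[
\ip G{Y_\sigma}_g\ge\ip GY_g+(c_\alpha\sigma-C_\alpha\sigma^2)n,\qquad
\E\ip{Y_\sigma}{L_0}\ge\|L_0\|_*-C_\alpha\sigma^2n .
\]
The rotation gains correlation at first order and loses dual value only at second order. Take $\sigma$ to be a large multiple of $t$, the factor depending only on $\alpha$. For small $t$ we obtain $\rho_g(Y_\sigma+tL_0)\ge\sqrt{1-\theta+5t}$ for all $g$.

\emph{Transfer to the sample.} Apply Lemma~\ref{lem:comp}(i) to $Y_\sigma+tL_0$, with $(0,\theta-5t)$ in place of $(p_0,h)$. Use $M=I-t\cS(L_0)$, the ramp $d$ from $\theta-4t$ to $\theta-3t$, and a constant $\nu>0$ chosen below. Let $\hat Y$ be the minimizer, and put
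\[
Y'=\mathrm{clip}(\hat Y-tL_0),\qquad\Delta=\|\hat Y-tL_0-Y'\|_F,\qquad\delta=\|L_0\|_*-\ip{Y'}{L_0}\ge0 .
\]
Since $\pi_M(Y_\sigma+tL_0)=0$, the lemma gives
\[
\E\Big[\pi_M(\hat Y)+\nu\delta-\nu\|L_0\|_F\Delta+\frac\Lambda2\sum_ed(u_e)\hat Y_e^2\Big]\le C_\alpha\nu t^2n+O(n/\Lambda).
\]
By Lemma~\ref{lem:pen}, $\Delta^2/t^2\le t^2n+C'\pi_M(\hat Y)$, where $C'\ge1$ depends on $\alpha$ and $t$. Also $\|L_0\|_F\Delta\le C_\alpha t^2n+\Delta^2/t^2$. With $\nu=1/(2C')$ we conclude that
\[
\E\delta\le C_\alpha t^2n,\qquad\E\Delta^2\le C_\alpha t^4n,\qquad\E\sum_ed(u_e)\hat Y_e^2=o(n).
\]
Put $Y_1=(1-d(u))\circ\hat Y$ and $E=Y'+tL_0-Y_1$. Then $\E\|Y_1\|_F^2\le C_\alpha n$ and $\E\|E\|_F^2\le C_\alpha t^2n$. On the support of $Y_1$ we have $u_e\le\theta-3t$, and hence $w_e\ge t$.

\emph{The error.} Let $H=\hat L-L_0$. Compare the objective of Step~2 at $\hat L$ and at $L_0$, and use $\|\hat L\|_*\ge\ip{Y'}{\hat L}$. This gives
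\begin{align*}
\frac t2\|H\|_F^2+\frac1{2t^3}\sum_ew_eH_e^2&\le\delta-\ip{Y_1+E}H\\
&\le\delta+\frac{t^2}2\|Y_1\|_F^2+\frac1{2t^3}\sum_ew_eH_e^2+\frac{\|E\|_F^2}t+\frac t4\|H\|_F^2 .
\end{align*}
The bounds on $\Delta$ and on $\sum_ed(u_e)\hat Y_e^2$ give more precisely $\E\|E\|_F^2\le C_\alpha t^4n$ for large $n$. Taking expectations, we get $\frac t4\E\|H\|_F^2\le C_\alpha t^2n$.
\end{proof}

To finish, let $s\le\alpha^2$, and put
\[
B=I+s\hat L\hat L^T=AA^T,\qquad B_0=I+sL_0L_0^T=QB^\circ Q^T .
\]
Both matrices are admissible. We check the other hypotheses of Lemma~\ref{lem:exact}.

First, $\hat L$ is an equivariant function of $(Q,R,\min(u,p_0))$. Its objective is $t$-strongly convex, so for fixed $u$ it is $O(1)$-Lipschitz in $(Q,R)$. Hence $[\hat L-L_0]_e\prec n^{-1/2}$ by \eqref{eq:conc}. A change $du$ moves $\hat L$ by at most $t^{-4}\max_e|[\hat L-L_0]_e|\,\|du\|_F$. Thus $\hat L$ is regular, and so is $B$ because $\|\hat L\|\le1/\alpha$.

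Second, compare \eqref{eq:ideal} with $K_0(I)$, keeping the same $W$. This leaves $\ip GY_g$ unchanged and lowers $|Y|_g^2\le n$ by at least $c_\alpha sn$. Since $1-\theta\ge\alpha$, there is $c_2>0$, depending only on $\alpha$, with $\theta(B^\circ)\le\theta-2c_2s$. If $t\le c_2s/2$, then $p_0\ge\theta(B^\circ)+c_2s$.

Third, Lemma~\ref{lem:first} gives $\E\|B-B_0\|_F^2\le C_\alpha s^2tn$. Choose $s$ so small that $C_\alpha s\le c_1c_2$. Then choose $t\le c_2s/2$ small enough for Lemma~\ref{lem:first}. Lemma~\ref{lem:exact} now applies with $\varepsilon=c_2s$ and $h=t$, and Step~3 of the algorithm returns $L_0$ with high probability.\qed

\begin{thebibliography}{99}\small
\bibitem{AS} S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.}, 1, 1994.
\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3, 2014.
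\bibitem{Bha} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{CR} E.~J. Cand\`es and B.~Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 9, 2009.
\bibitem{CS} A.~Capponi and M.~Stojnic. Exact error in matrix completion: approximately low-rank structures and missing blocks. arXiv:2401.00578.
\bibitem{Cha} S.~Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.}, 34, 2006.
\bibitem{CBSW} Y.~Chen, S.~Bhojanapalli, S.~Sanghavi and R.~Ward. Completing any low-rank matrix, provably. arXiv:1306.2979.
\bibitem{DG} D.~Donoho and M.~Gavish. Minimax risk of matrix denoising by singular value thresholding. \emph{Ann. Statist.}, 42, 2014.
\bibitem{DGM} D.~Donoho, M.~Gavish and A.~Montanari. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. arXiv:1302.2331.
\bibitem{EYW} A.~Eftekhari, D.~Yang and M.~B. Wakin. Weighted matrix completion and recovery with prior subspace information. arXiv:1612.01720.
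\bibitem{EK} N.~El~Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields}, 170, 2018.
\bibitem{GL} S.~Ga\"iffas and G.~Lecu\'e. Weighted algorithms for compressed sensing and matrix completion. arXiv:1107.1638.
\bibitem{Gor} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Springer, 1988.
\bibitem{Gro} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{Har} E.~Hariri. Optimal matrix completion. arXiv:2611.40571.
\bibitem{KXAH} M.~A. Khajehnejad, W.~Xu, A.~S. Avestimehr and B.~Hassibi. Improved sparse recovery thresholds with two-step reweighted $\ell_1$ minimization. In \emph{Proc. ISIT}, 2010.
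\bibitem{LL} G.~Liu and P.~Li. Advancing matrix completion by modeling extra structures beyond low-rankness. arXiv preprint, April 2014.
\bibitem{Mec} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{MPS} W.~Miao, S.~Pan and D.~Sun. A rank-corrected procedure for matrix completion with fixed basis coefficients. arXiv:1210.3709.
\bibitem{MF} K.~Mohan and M.~Fazel. Reweighted nuclear norm minimization with application to system identification. In \emph{Proc. American Control Conference}, 2010.
\bibitem{Tro} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{Yan} H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu and B.~Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
\end{thebibliography}

\end{document}
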